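\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Physical State Observation for Unidentifiable Overparametrized Linear Systems from Generic Unknown Parameter Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The physical state of an overparametrized linear plant cannot be observed if its constant parameters are unidentifiable. It is shown that unknown changes of the parameters can remove this obstruction. The plants are noise-free, minimal and single-input single-output, their matrices and parameters are rational functions of each other, and the input is analytic and sufficiently rich. The parameters change one block at a time, and each block is locally identifiable when the others are known. The observer is not told when a change occurs, which block it affects, or what the new value is. Then one sufficiently long record determines the physical state, for all initial parameters and almost all change instants and values, if and only if the model has no nontrivial similarity transformation that acts on the blocks separately. If the parameters with the initial transfer function form a set of dimension $d$, then (\emph{i}) $d+1$ rounds of changes suffice, and (\emph{ii}) $d$ rounds may not. The number of parameters is not restricted. For nondegenerate rank-one changes, the transition between canonical coordinates is found in closed form without a model.
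\end{abstract}

\section{Introduction}

Classical adaptive observers \cite{carroll,kreis} estimate the transfer function of an $n$th-order plant and the virtual state $\xi$ of its observer canonical form. The physical state is $x=T_I(\theta)\xi$, where the similarity matrix $T_I$ depends on the unknown physical parameters $\theta\in\R^{n_\theta}$. Glushchenko and Lastochkin \cite{gl1,gl2} reconstruct $x$ under finite excitation. In \cite{gl2}, the regression of \cite{bobtsov} for the transfer function coefficients is converted into a regression for $\theta$, and then into one for $T_I$. Two limitations remain:
\begin{enumerate}
\item[\textbf{S1.}] The transfer function has to determine $\theta$, so $n_\theta\le 2n$. Even the Jacobian condition of \cite{gl2} secures this only locally, since a real polynomial map with nonvanishing Jacobian need not be injective \cite{pinchuk}.
\item[\textbf{S2.}] The matrix $T_I$ is computed from the model. The data say nothing about it beyond the transfer function.
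\end{enumerate}
While $\theta$ is constant, no observer can do better \cite{bellman,glover}.

However, the two states behave differently when a parameter changes: $x$ is continuous, whereas $\xi$ in general jumps. Moreover, a change of one physical element looks like a change of one element only in special coordinates. The aim of this study is to answer the resulting question. \emph{Which unidentifiable plants reveal their physical state when their parameters change in an unknown way, and how many changes are needed?}

Several related ideas are known. In structural dynamics, \emph{known} masses or springs are added to improve identifiability \cite{nalitolela}. For switched systems, state continuity at repeated transitions between known modes is used to align the bases of the modes \cite{verdult}, and a realization is identified up to an arbitrary constant similarity \cite{petreczky}. Interventions on single nodes fix latent coordinates in static models with at least as many sensors as latent variables \cite{squires}. The closest work appears to be \cite{mussa}, where unknown local interventions, applied in separate episodes, fix the coordinates of a linear model of neural sources. In the present paper the parametrization is a general rational one, there is one sensor and one record, and no parameter value has to recur. The dimension count in the main proof is adapted from Sontag \cite{sontag}.

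For noise-free minimal plants with a rich analytic input, the contributions are as follows:
\begin{enumerate}
\item[\textbf{F1.}] Under the conditions of Section II, a necessary and sufficient condition is obtained for generic unknown changes to determine $x$. It puts no bound on $n_\theta$.
\item[\textbf{F2.}] The worst-case number of rounds of changes is found exactly.
\item[\textbf{F3.}] A single nondegenerate rank-one change is shown to determine the matrix that relates the canonical coordinates before and after it.
\end{enumerate}

Two definitions are needed below.

\textbf{Definition 1.} \emph{A signal $u$ is rich if it is real analytic on a neighborhood of $[0,\infty)$ and $\rho(\frac{d}{dt})u\not\equiv0$ for every nonzero polynomial $\rho$ of degree less than $2n$.}

A sum of $n$ sinusoids of distinct positive frequencies is rich. By analyticity, $\rho(\frac{d}{dt})u$ does not vanish on any interval.

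\textbf{Definition 2.} \emph{A finite sequence of indices from $\{1,\dots,m\}$ is a round if every index has an occurrence that is preceded by occurrences of all the other indices.}

For example, $1,\dots,m,1,\dots,m-1$ is a round. For $m=1$, a single term is a round.

\section{Problem Statement}

The plant is
\begin{equation}\label{plant}
\dot x=A(\theta)x+B(\theta)u,\quad y=C\T(\theta)x,\quad x(0)=x_0,
\end{equation}
where $x\in\R^n$, and only $u,y\in\R$ are measured. The unknown parameters are split into blocks, $\theta=\col\{\theta_0,\theta_1,\dots,\theta_m\}\in\Theta$, $m\ge1$. The block $\theta_0$, which may be empty, is constant. The other blocks may change. The set $\Theta$, the splitting and the map $\Sigma(\theta)=(A,B,C)(\theta)$ are known. A nonsingular matrix $S$ acts on triples by
\[
S\cdot(A,B,C)=(SAS^{-1},\,SB,\,S^{-\mathrm T}C).
\]

\textbf{Assumption 1.} \emph{The input $u$ is a fixed rich signal.}

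\textbf{Assumption 2.} \emph{The set $\Theta$ is open and semialgebraic. The map $\Sigma$ is rational without poles in $\Theta$, and each triple $\Sigma(\theta)$ is controllable and observable. There is a rational map $\Lambda$ without poles on $\Sigma(\Theta)$ such that $\Lambda(\Sigma(\theta))=\theta$.}

The last requirement says only that $\theta$ can be read from the matrices.

For constant $\theta$, the state $\xi=T(\theta)x$, where $T=T_I^{-1}$, obeys the observer canonical form
\begin{equation}\label{canon}
\dot\xi=A_0\xi+\psi_a y+\psi_b u,\qquad y=C_0\T\xi .
\end{equation}
Here $A_0$ is the upper shift matrix and $C_0=e_1$. Let $\psi=\col\{\psi_a,\psi_b\}$. A vector $\zeta\in\R^n$ is identified with the polynomial $\zeta(s)=\zeta_1s^{n-1}+\dots+\zeta_n$. Then the transfer function is $b/a$ with $a(s)=s^n-\psi_a(s)$ and $b(s)=\psi_b(s)$, and
\begin{equation}\label{Tpoly}
(T\zeta)(s)=C\T\adj(sI-A)\,\zeta .
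\end{equation}

The Jacobian condition of \cite{gl2} is required only for one block at a time.

\textbf{Hypothesis 1.} \emph{For all $\theta\in\Theta$ and $i=1,\dots,m$, it holds that $\rank\nabla_{\theta_i}\psi(\theta)=\dim\theta_i$.}

For scalar blocks this means that each changing parameter affects the transfer function to first order.

A \emph{process} is a pair $(\theta(t),x(t))$ on a bounded time interval with the following properties. The function $\theta(t)$ takes successive values $\theta^0,\dots,\theta^N\in\Theta$ and changes at instants $0<t_1<\dots<t_N$ inside the interval. The $k$th change replaces one block $i_k\in\{1,\dots,m\}$ by a new value $\vartheta_k$, and $\psi(\theta^k)\ne\psi(\theta^{k-1})$. The state $x$ is continuous and satisfies \eqref{plant}.

For given $\theta^0$ and a given \emph{order} $i_1,\dots,i_N$, the admissible \emph{schedules}
\[
\omega=(t_1,\vartheta_1,\dots,t_N,\vartheta_N)
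\]
form a nonempty open set $\mathcal W$. ``Almost every'' refers to Lebesgue measure on $\mathcal W$.

A \emph{twin} of a process is any process $(\theta',x')$ with the same $u$ and $y$. It may have other initial conditions, another constant block, another order and another schedule. An observer cannot distinguish twins. The goal is to find out when $x'=x$ for every twin, and in that case to obtain $\hat x(t)=x(t)$.

\section{Main Result}

First, the record is reduced to finitely many numbers.

\textbf{Lemma.} \emph{Let $u$ be rich, and let the plant be a fixed minimal triple on an open interval $J$. Then:}
\begin{enumerate}
\item[(a)] \emph{the components of $x$ are linearly independent on $J$;}
\item[(b)] \emph{if \eqref{canon} with a constant $\psi'\in\R^{2n}$ and a state $\xi'$ reproduces $u,y$ on $J$, then $\psi'=\psi$ and $\xi'=\xi$.}
\end{enumerate}

\emph{All proofs are collected in the Appendix.}

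Let $A_K=A_0-KC_0\T$ be Hurwitz and $t_0=0$. The filters of \cite{bobtsov,gl2} are started at $t_k$:
\[
\begin{aligned}
\dot z&=A_Kz+Ky, & z(t_k)&=0,\\
\dot H\T&=A_KH\T+[\,yI\;\;uI\;\;0\,], & H\T(t_k)&=[\,0\;\;0\;\;I\,].
\end{aligned}
\]
Until the next change, the vector $\eta=\col\{\psi(\theta^k),\xi(t_k^+)\}$ satisfies
\begin{equation}\label{lre}
\xi=z+H\T\eta,\qquad y-C_0\T z=C_0\T H\T\eta .
\end{equation}
Every constant solution of the second equation gives a model \eqref{canon} that reproduces the data. By (b), this equation therefore has exactly one constant solution on $(t_k,t)$ if $t_k<t\le t_{k+1}$, and none if $t>t_{k+1}$. So the data causally determine the instants $t_k$, the vectors $\psi^k=\psi(\theta^k)$ and the function $\xi(t)$.

Now consider the following conditions on $\hat\theta^0,\dots,\hat\theta^N\in\Theta$:
\begin{equation}\label{match}
\begin{gathered}
\psi(\hat\theta^k)=\psi^k,\qquad
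T_I(\hat\theta^k)\,\xi(t_k^+)=T_I(\hat\theta^{k-1})\,\xi(t_k^-),\\
\hat\theta^k,\ \hat\theta^{k-1}\ \text{differ in just one block, which is not }\theta_0 .
\end{gathered}
\end{equation}
By the Lemma, the solutions of \eqref{match} correspond one-to-one to the twins. The observer takes any solution and forms, for $t>t_N$,
\begin{equation}\label{obs}
\hat x(t)=T_I(\hat\theta^N)\big(z(t)+H\T(t)\eta\big).
\end{equation}
The conditions \eqref{match} are semialgebraic, so they can be solved by quantifier elimination. No efficiency is claimed for this step.

There is one evident obstruction to uniqueness. Let $\Theta_c=\{\theta\in\Theta:\theta_0=c\}$.

\textbf{Definition 3.} \emph{A nonsingular matrix $S$ is a symmetry at $c$ if, on a nonempty open subset $\mathcal U$ of $\Theta_c$,
\[
S\cdot\Sigma(\theta)=\Sigma(f(\theta)),\qquad f(\theta)\in\Theta,
\]
where $f_0$ is constant and, for some permutation $\pi$ of $\{1,\dots,m\}$, each block $f_{\pi(i)}$ depends only on $\theta_i$.}

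Necessarily $f=\Lambda(S\cdot\Sigma)$, so $f$ is rational. A symmetry merely relabels the blocks and reparametrizes each of them. This is far more restrictive than equality of transfer functions, for which $S$ may depend on $\theta$ and $f$ may mix the blocks. Nevertheless, there is no other obstruction. Let
\[
d=\dim\{\theta'\in\Theta:\psi(\theta')=\psi(\theta^0)\}.
\]
Hypothesis 1 implies $d\le n_\theta-1$.

\textbf{Theorem 1.} \emph{Let Assumptions 1, 2 and Hypothesis 1 hold. Fix any $x_0$, any $\theta^0\in\Theta_c$ and any order that is a concatenation of at least $d+1$ rounds. Then, for almost every schedule:}
\begin{enumerate}
\item[(i)] \emph{On all rounds except at most $d$, each twin has the form $x'=Sx$, where $S$ is a symmetry at $c$ that may depend on the round.}
\item[(ii)] \emph{If there are finitely many symmetries at $c$, each twin has this form with one $S$ on the whole record. If $I$ is the only symmetry at $c$, then \eqref{match} has the unique solution $\hat\theta^k=\theta^k$, and \eqref{obs} gives $\hat x(t)=x(t)$.}
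\end{enumerate}
\emph{Conversely:}
\begin{enumerate}
\item[(iii)] \emph{Let $S\neq I$ be a symmetry with the set $\mathcal U$. For every $\theta^0\in\mathcal U$, every $x_0$ and every order of any length, all schedules from a nonempty open set admit a twin with $x'=Sx\not\equiv x$.}
\end{enumerate}

Thus $n_\theta$ rounds always suffice if there is no nontrivial symmetry. The initial state and parameters need not be generic. If the changes continue, (ii) applies for each $N$, so the estimate remains exact.

\textbf{Remark 1.} \emph{If $m=1$ and $\theta_0$ is empty, Hypothesis 1 follows from the Jacobian condition of \cite{gl2}, and $d=0$. Several parameter vectors may still share one transfer function. In the absence of nontrivial symmetries, one generic change of $\theta$ tells them apart.}

The number $d+1$ cannot be reduced.

\textbf{Theorem 2.} \emph{For all $m\ge1$ and $d\ge0$, there is a polynomial family with $m$ changing blocks that satisfies Assumption 2 and Hypothesis 1 and has no symmetry other than $I$, with the following property. For some $\theta^0$ with the given $d$ and some order of $d$ rounds, every process with a rich input has a twin with $x'\not\equiv x$.}

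In physical models the symmetries can often be listed. Consider a thermal network on a known connected simple graph with $n\ge2$ nodes, $m$ edges and unit heat capacities. It is heated and measured at node 1:
\begin{equation}\label{net}
A=-\sum_{e}\theta_e\delta_e\delta_e\T,\qquad B=C=e_1,
\end{equation}
where $\delta_e=e_i-e_j$ for the edge $e=\{i,j\}$. Each conductance $\theta_e$ is a block, and $\Theta$ is the set of positive conductances for which $(A,B)$ is controllable.

\textbf{Corollary.} \emph{The set $\Theta$ is nonempty, and the symmetries of \eqref{net} are exactly the automorphisms of the graph that fix node 1. Hence, for a rich input and almost every schedule with $m$ rounds, the record determines all temperatures and conductances up to such an automorphism.}

Here $m$ may be as large as $n(n-1)/2$. With constant conductances, identifiability already fails generically for $m>2n$.

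A lumped element usually enters the model through a matrix of rank one. In this case, the transition between canonical coordinates is found by linear algebra, and no parametrization is needed. Let a minimal triple $(A,B,C)$ change at $t_k$ into a minimal triple
\begin{equation}\label{rank1}
(A+vw\T,\;B+\beta v,\;C),\qquad v\ne0,
\end{equation}
where all quantities are unknown. Values after the change are marked by a plus sign. The data provide the polynomials
\[
D_b=ab^+-a^+b,\qquad D_\xi=a\,\xi(t_k^+)-a^+\xi(t_k^-).
\]
Define also $A_o=A_0+\psi_aC_0\T$ and the unknown polynomials
\[
\begin{gathered}
p=(Tv)(s),\qquad g=w\T\adj(sI-A)B+\beta a,\\
h=w\T\adj(sI-A)\,x(t_k).
\end{gathered}
\]
The change is called \emph{nondegenerate} if $\deg h=n-1$ and $g,h$ are coprime.

\textbf{Theorem 3.} \emph{Let $u$ be rich and the change \eqref{rank1} be nondegenerate. Then $D_b=pg$ and $D_\xi=ph$. The solutions of the linear equation
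\begin{equation}\label{cross}
D_\xi\, g'=D_b\,h',\qquad \deg g'\le n,\quad \deg h'\le n-1,
\end{equation}
are exactly the scalar multiples of $(g,h)$. Hence the data determine $Tv$ up to a factor. They determine $\Gamma=T^+T^{-1}$ exactly: if $(w_o,\beta)$ is the unique solution of
\[
g=w_o\T\adj(sI-A_o)\psi_b+\beta a,
\]
then, for all $\zeta\in\R^n$,
\begin{equation}\label{gamma}
a\,(\Gamma\zeta)(s)=a^+\zeta(s)+p\,w_o\T\adj(sI-A_o)\zeta .
\end{equation}
If $(w\T,A)$ is observable, the change is nondegenerate for all instants $t_k$ outside a discrete set.}

Equation \eqref{cross} has the form of the cross relation used in blind channel identification \cite{xu}. Its second channel is supplied by the jump of the virtual state.

\textbf{Remark 2.} \emph{If all changes are nondegenerate and of the form \eqref{rank1}, the matrices $\Gamma$ carry $\xi(t)$ and all the directions $Tv$ back to the initial canonical coordinates. Only the constant matrix $T(\theta^0)$ then remains to be found. Rank one is the limit for such a model-free recovery. For $n\ge2$, the rank-two changes of $[A\;B]$ have $4n-2$ degrees of freedom, while $\psi^+$ and $\xi(t_k^+)$ supply at most $3n-1$ new numbers.}

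\section{Numerical Example}

The following calculation is exact. Consider the two-compartment model
\[
A=\begin{bmatrix}-\theta_1-\theta_2&\theta_3\\ \theta_2&-\theta_3-\theta_4\end{bmatrix},\qquad B=C=e_1,
\]
with positive rates, initially all equal to one. Then $a=s^2+4s+3$ and $b=s+2$. The same transfer function is produced by
\[
\theta'=\col\{2-\lambda,\ \lambda,\ 1/\lambda,\ 2-1/\lambda\},\qquad \tfrac12<\lambda<2,
\]
with $x_2'=\lambda x_2$. Thus $d=1$, and no observer can find $x_2$ while the rates are constant.

Let $\theta_3$ change to 2 at an instant when $x=\col\{1,2\}$. The observer finds $a^+=s^2+5s+4$ and $b^+=s+3$, and sees $\xi$ jump from $\col\{1,4\}$ to $\col\{1,7\}$. Hence
\[
D_b=s+1,\qquad D_\xi=(s+1)(2s+5),
\]
and Theorem 3 gives
\[
p=s+1,\quad g=1,\quad h=2s+5,\quad \Gamma=\begin{bmatrix}1&0\\-1&2\end{bmatrix}.
\]
For the candidate $\lambda$, the columns of $T$ are $s+2$ and $1/\lambda$. A change of a single rate would make $p$ proportional to $s+2$, to $s+2-1/\lambda$, or to 1. Only $\lambda=1$ agrees with $p=s+1$. So this one unknown change determines the physical state.

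\section{Conclusion}

Unknown parameter changes were shown to carry information about the physical coordinates of a plant. Under Assumptions 1, 2 and Hypothesis 1, generic changes determine the state for all initial parameters exactly when there is no nontrivial symmetry, and $d+1$ rounds is the sharp worst-case number. Nondegenerate rank-one changes were resolved in closed form. All results assume exact data, and the observer is a causal map of the record rather than a finite-dimensional differential equation. Measurement noise and continuous parameter drift are left for further study.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of Lemma}

Write $\partial=\frac{d}{dt}$. If $\ell\T x\equiv0$ on $J$, then
\[
\ell\T\adj(\partial I-A)B\,u=a(\partial)\,\ell\T x\equiv0 .
\]
Richness gives $\ell\T\adj(sI-A)B=0$, and controllability gives $\ell=0$. This proves (a).

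In (b), $a(\partial)y=b(\partial)u$ and $a'(\partial)y=b'(\partial)u$. Therefore $(a'b-ab')(\partial)u\equiv0$. This polynomial has degree less than $2n$, so $a'b=ab'$. Since $a,b$ are coprime and $a,a'$ are monic of degree $n$, it follows that $\psi'=\psi$. Then $\xi'-\xi$ is a free motion of the observable pair $(C_0\T,A_0)$ with zero output, so it vanishes.

\subsection{Proof of Theorem 1}

A \emph{lift} is a sequence $\theta'^k\in\Theta$ with $\psi(\theta'^k)=\psi(\theta^k)$, whose consecutive terms differ in just one of the blocks $1,\dots,m$. Put $S_k=T_I(\theta'^k)T(\theta^k)$. This is the unique matrix with $\Sigma(\theta'^k)=S_k\cdot\Sigma(\theta^k)$. A lift is \emph{matched} if, for all $k$,
\begin{equation}\label{A1}
(S_k-S_{k-1})\,x(t_k)=0 .
\end{equation}
By \eqref{match}, the twins are the matched lifts, and $x'=S_kx$ between $t_k$ and $t_{k+1}$. Two facts are used repeatedly.

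\emph{Fact 1. For given values $\vartheta_k$, only finitely many lifts have a prescribed term, and they do not depend on the instants.} Indeed, fix all blocks except one of the blocks $1,\dots,m$. By Hypothesis 1, $\psi$ is an immersion in the remaining block. Its level sets are discrete and semialgebraic, hence finite. This applies to each forward or backward step.

\emph{Fact 2. If a fixed lift has $S_k\neq S_{k-1}$, then \eqref{A1} fails for almost all instants.} Indeed, once the earlier instants are fixed, the left side of \eqref{A1} is analytic in $t_k$. It is not identically zero by part (a) of the Lemma. So its zeros are isolated, and Fubini's theorem applies.

A lift is called \emph{regular} on a round if all its matrices $S_k$, from the one just before the round to the last one of the round, equal one symmetry at $c$.

\emph{Step 1: one round.} Fix the process before a round. Let $\theta$ be its last parameter value, and fix $\theta'\in\Theta$ with $\psi(\theta')=\psi(\theta)$. It is claimed that, for almost all instants and values of the round, every matched lift that starts from $\theta'$ is regular on the round.

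Put $S=T_I(\theta')T(\theta)$. This matrix does not depend on the data of the round. By Facts 1 and 2, for almost all such data, every matched lift has $S_k=S$ throughout the round. Let $V$ be the set of value vectors $\vartheta$ of the round for which a lift with $S_k\equiv S$ exists. It suffices to prove that $S$ is a symmetry if $V$ has positive measure.

The set $V$ is a finite union of semialgebraic sets, one for each sequence $(j_k)$ of blocks changed by the lift. One of them contains an open box $V_0$. Fix its sequence $(j_k)$, and put $f=\Lambda(S\cdot\Sigma)$ on $\Theta_c$. For $\vartheta\in V_0$, the lift is $\theta'^k=f(\theta^k)$. In particular, $f$ is a well-defined rational map, with no pole at these points.

Every block $1,\dots,m$ changes during the round. So, as $\vartheta$ ranges over $V_0$, the last parameter value of the round ranges over an open subset $\mathcal U$ of $\Theta_c$. On this set
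\[
f(\theta)\in\Theta,\qquad \Sigma\circ f=S\cdot\Sigma,\qquad f_0=\theta'_0 .
\]
Since $\Lambda\circ\Sigma$ is the identity, $\Sigma$ is an immersion, and so is $S\cdot\Sigma$. Hence the square matrix
\[
M=\partial(f_1,\dots,f_m)/\partial(\theta_1,\dots,\theta_m)
\]
is nonsingular on $\mathcal U$.

Fix a block $i$. By Definition 2, there is a change $k$ of the round with $i_k=i$ that is preceded, within the round, by changes of all the other changing blocks. Then $\theta^k$ ranges over an open subset of $\Theta_c$. A variation of $\vartheta_k$ alone leaves $\theta^{k-1}$ fixed, and $f(\theta^k)$ agrees with $f(\theta^{k-1})$ outside the block $j_k$. Therefore
\[
\partial f_l/\partial\theta_i=0\qquad\text{for all } l\ne\pi(i):=j_k .
\]
This holds on an open set, and hence identically, because $f$ is rational. As $M$ has no zero block row, $\pi$ is onto, so it is a permutation. Thus $f_{\pi(i)}$ depends only on $\theta_i$, and $S$ is a symmetry.

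\emph{Step 2: all twins at once.} The null set of Step 1 depends on the initial parameter of the twin. That parameter ranges over the set $F=\{\theta'\in\Theta:\psi(\theta')=\psi(\theta^0)\}$, which may be uncountable. The null sets are combined by a dimension count.

The following properties of the o-minimal structure $\R_{\rm an}$ are used \cite{vdd1}, \cite[Ch.~4]{vdd2}. Semialgebraic sets are definable, and so are restrictions of analytic maps to compact boxes. Definability is preserved by Boolean operations and projections. A definable subset of $\R^l$ is null if and only if its dimension is less than $l$. Projections do not increase dimension. If a definable set projects onto a set of dimension $l_1$ with fibers of dimension at most $l_2$, then its dimension is at most $l_1+l_2$.

The set $\mathcal W$ is a countable union of compact boxes, so it suffices to work in one of them. There the maps $\omega\mapsto x(t_k)$ are definable, since they are analytic on $\mathcal W$. The set of symmetries at $c$ is semialgebraic. Indeed, Definition 3 asks for a ball on which $S\cdot\Sigma$ takes values in $\Sigma(\Theta)$ and prescribed partial derivatives of $\Lambda(S\cdot\Sigma)$ vanish.

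Split $\omega=(\omega_1,\dots,\omega_L)$ according to the rounds. Let $E_r$ be the following condition on $(\theta'^0,\omega_1,\dots,\omega_r)$: some lift starts at $\theta'^0\in F$, is matched up to the end of round $r$, and is not regular on that round. This condition is definable. For fixed $(\theta'^0,\omega_1,\dots,\omega_{r-1})$, only finitely many lifts reach the start of round $r$, by Fact 1. By Step 1, the set of $\omega_r$ satisfying $E_r$ is then null. So its dimension is at most $\dim\omega_r-1$.

Choose any $d+1$ rounds. Let $W$ be the set of pairs $(\theta'^0,\omega)$ that satisfy $E_r$ for all the chosen $r$. Applying the fiber inequality one round at a time gives
\[
\dim W\le d+\sum_{r=1}^{L}\dim\omega_r-(d+1)=\dim\omega-1 .
\]
Hence the projection of $W$ to the schedules is null. There are finitely many choices of $d+1$ rounds. Outside the union of their null sets, no twin is irregular on more than $d$ rounds. This proves (i).

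\emph{Step 3: the whole record.} By (i), for almost every schedule, each twin is regular on some round. So it has a term $\theta'^k=\Lambda(S\cdot\Sigma(\theta^k))$ with a symmetry $S$. Suppose that there are finitely many symmetries. By Fact 1, for fixed values, finitely many lifts have such a term, and they do not depend on the instants. By Fact 2, for almost all instants, the matched ones among them have $S_0=\dots=S_N$. The exceptional set is definable on each box, hence measurable, and it is null by Fubini's theorem. If $S=I$, then $\theta'^k=\Lambda(\Sigma(\theta^k))=\theta^k$. This proves (ii).

\emph{Step 4: the converse.} By Hypothesis 1, the schedules with all $\theta^k\in\mathcal U$ form a nonempty open set. For each of them, $f(\theta^k)$ is a lift that changes the block $\pi(i_k)$ at $t_k$ and has $S_k\equiv S$. It is therefore matched. By part (a) of the Lemma, $Sx\not\equiv x$. This proves (iii).

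\subsection{Proof of Theorem 2}

Take $n=m+d+2$, the constant block $\alpha=\col\{\alpha_0,\dots,\alpha_d\}$, and scalar blocks $\theta_1,\dots,\theta_m>0$. Put
\[
\begin{gathered}
\mu(\alpha,s)=\alpha_0+\alpha_1s+\dots+\alpha_ds^d+\alpha_0^2s^{d+1},\\
\psi_a=\col\{\theta_1,\dots,\theta_m,\mu(\alpha,\theta_m),0,\dots,0\},\quad \psi_b=e_n,\\
R(\alpha)=I+\col\{\alpha,0,\dots,0\}\,e_n\T,\\
\Sigma(\theta)=R(\alpha)\cdot(A_0+\psi_aC_0\T,\ \psi_b,\ C_0).
\end{gathered}
\]
Since $R(\alpha)^{-1}=R(-\alpha)$, the family is polynomial. It is minimal because $b=1$. The vector $B$ displays $\alpha$, and then $R^{-1}AR$ displays $\theta_1,\dots,\theta_m$. So Assumption 2 holds. Hypothesis 1 holds because each $\theta_i$ is an entry of $\psi$.

A symmetry preserves $\psi$. Hence it fixes $\theta_1,\dots,\theta_m$ and replaces $\alpha$ by a constant $\alpha'$ with $\mu(\alpha',s)=\mu(\alpha,s)$ on an interval. This forces $\alpha'=\alpha$ and $S=I$.

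Let $\alpha=0$. The set $F$ is given by $\mu(\alpha',\theta_m^0)=0$. It consists of two points if $d=0$, and it is a graph over $\R^d$ otherwise, as the equation can be solved for $\alpha_1'$. So its dimension is $d$.

Repeat the round $1,\dots,m,1,\dots,m-1$ exactly $d$ times. Then $\theta_m$ takes $d+1$ successive positive values. Let $s^{d+1}+\kappa_ds^d+\dots+\kappa_0$ be the polynomial with these roots, so that $\kappa_0\ne0$. For $\alpha_j'=\kappa_j/\kappa_0^2$, the polynomial $\mu(\alpha',s)$ equals this polynomial divided by $\kappa_0^2$. Hence replacing $\alpha=0$ by $\alpha'$ preserves all $\psi^k$. This gives a twin with $x'=R(\alpha')x\not\equiv x$.

\subsection{Proof of Corollary}

To see that $\Theta\ne\emptyset$, grow a spanning tree from node 1 and attach each new node with a sufficiently small conductance. By induction, all eigenvalues are simple and all eigenvectors are nonzero at node 1. For the old nonzero eigenvalues this follows by continuity. The double zero eigenvalue splits into two. One eigenvector is $\mathbf 1$. The other tends to a vector that is orthogonal to $\mathbf 1$ and constant on the old nodes, so it is nonzero at node 1. Finally, give the remaining edges small conductances.

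On $\Theta$ the triple is minimal, since $A=A\T$ and $B=C$. The conductances are entries of $A$. The derivative of the transfer function in $\theta_e$ is $-(e_1\T(sI-A)^{-1}\delta_e)^2$, which is nonzero by observability. So Assumption 2 and Hypothesis 1 hold.

Let $S$ be a symmetry, and let $\mathcal K$ and $S\mathcal K$ be the controllability matrices at $\theta$ and $f(\theta)$. Both have the Gram matrix formed by the common Markov parameters $e_1\T A^{i+j}e_1$. Hence $S$ is orthogonal, and $Se_1=e_1$.

Differentiating $SA(\theta)S\T=A(f(\theta))$ in $\theta_e$ gives $S\delta_e=\pm\delta_{\pi(e)}$. Each $e_j$ equals $e_1$ plus a signed sum of vectors $\delta_e$ along a path. So $Se_j$ is an integer vector of unit length whose entries sum to one, that is, a standard basis vector. Thus $S$ permutes the nodes, fixes node 1 and maps edges to edges. Conversely, every such permutation is a symmetry. Since $d+1\le m$, Theorem 1(ii) applies.

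\subsection{Proof of Theorem 3}

Let $\mathcal R=(sI-A)^{-1}$ and $\mathcal R^+=(sI-A^+)^{-1}$, so that $\mathcal R^+=\mathcal R+\mathcal Rvw\T\mathcal R^+$. For $\chi\in\R^n$ and $\gamma\in\R$, this gives
\[
\mathcal R^+(\chi+\gamma v)-\mathcal R\chi=\mathcal Rv\,\big(\gamma+w\T\mathcal R^+(\chi+\gamma v)\big).
\]
Subtracting $v$ times the last row from the upper block in the determinant below shows that
\[
\begin{aligned}
a\,(\gamma+w\T\mathcal R\chi)&=\det\begin{bmatrix}sI-A&-\chi\\ w\T&\gamma\end{bmatrix}\\
&=a^+\big(\gamma+w\T\mathcal R^+(\chi+\gamma v)\big).
\end{aligned}
\]
Multiply the first of these identities by $aa^+C\T$ and use \eqref{Tpoly}:
\begin{multline}\label{A2}
a\,\big(T^+(\chi+\gamma v)\big)(s)-a^+(T\chi)(s)\\
=p\,\big(w\T\adj(sI-A)\chi+\gamma a\big).
\end{multline}
The choices $(\chi,\gamma)=(B,\beta)$ and $(x(t_k),0)$ give $D_b=pg$ and $D_\xi=ph$.

Since $p\ne0$, equation \eqref{cross} is equivalent to $hg'=gh'$. By coprimality, $h$ divides $h'$. As $\deg h=n-1$, it follows that $(g',h')=\lambda(g,h)$ for a scalar $\lambda$. Division of $D_\xi$ by $h'$ then gives $p/\lambda$.

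By controllability, the map $(w_o,\beta)\mapsto w_o\T\adj(sI-A_o)\psi_b+\beta a$ is a bijection onto the polynomials of degree at most $n$. The preimage of $g$ has $w_o=T^{-\mathrm T}w$. Now \eqref{A2} with $\gamma=0$ and $\chi=T^{-1}\zeta$ is \eqref{gamma}. The factor $\lambda$ cancels in the product $p\,w_o$.

Finally, let $(w\T,A)$ be observable. Then $g\ne0$, and $x(t_k)\mapsto h$ is a bijection onto the polynomials of degree less than $n$. So the coefficient of $s^{n-1}$ in $h$ and the values of $h$ at the roots of $g$ are finitely many nonzero linear forms in $x(t_k)$, possibly complex. By analyticity and part (a) of the Lemma, each of them vanishes only at isolated instants.

\end{document}
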